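\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\algoname}{\textsc{LookAhead}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Online Influencer Marketing with Several Seeds per Trial:\\ the Optimal Ratio without a Graph or Attribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online influencer marketing with persistence (OIMP), a campaign seeds up to $L$ of $K$ influencers in each of $N$ trials and is judged by the number of distinct users it reaches. The diffusion medium is unknown. The existing guarantee requires one seed per trial and disjoint audiences. With several seeds, even on a fully known network, the best known ratio against the optimal adaptive campaign is $1-e^{-(1-1/e)}\approx0.47$.

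We give an efficient algorithm that sees only which users each trial activates, and whose expected spread is at least $(1-1/e)\,\OPT-\tilde O(B\sqrt{KLN})$. Here $\OPT$ is the spread of the best adaptive campaign with full knowledge, and $B$ bounds the size of one cascade. The result holds for every live-edge diffusion, including independent cascade and linear threshold, with arbitrary overlaps and correlations and for any population size. The ratio is optimal unless $\mathrm{NP}=\mathrm{RP}$, and order $KL$ trials are necessary to approach it. A variant replaces the additive term by one that is only polylogarithmic in $N$, at a cost of $\varepsilon$ in the ratio. The proof reduces OIMP to a bandit problem without persistence, with no loss in the ratio. Round-by-round greedy selection does not attain $1-1/e$, even when it knows the network.
\end{abstract}

\section{Introduction}

A marketer who can pay a few influential users would like to choose those whose posts reach the most people. Kempe et al.~\cite{kempe03} formalized this as \emph{influence maximization}. For a single diffusion on a known graph, under the Independent Cascade (IC) or Linear Threshold (LT) model, they showed that greedy selection comes arbitrarily close to a fraction $1-1/e$ of the optimal spread.

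Real campaigns consist of many diffusions, a user who is reached twice counts once, and the network is rarely known. Lei et al.~\cite{lei15} proposed to learn edge probabilities during such a campaign. Lagr\'ee, Capp\'e, Cautis and Maniu~\cite{lagree} removed the graph and the diffusion model altogether. In their problem, \emph{online influencer marketing with persistence} (OIMP), the marketer knows only a list of $K$ influencers, seeds $L$ of them per trial, and sees who is activated. Their algorithm \textsc{GT-UCB} follows Bubeck et al.~\cite{bubeck13} and ranks influencers by a Good-Turing estimate of their remaining potential.

The question behind that work is how much of the optimal spread can be guaranteed with so little knowledge. Its analysis assumes $L=1$, disjoint audiences and independent activations, and bounds a waiting time. Its experiments use overlapping IC and LT cascades and up to ten seeds, and for $L>1$ the algorithm must be told which seed caused each activation.

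Several seeds are an obstacle even when nothing has to be learned. One can only approximate the best seed set within a trial, and choosing the trials one after another loses a second factor. Sun et al.~\cite{sun18} obtain the combined ratio $1-e^{-(1-1/e)}-\varepsilon$ on a known network. To our knowledge this is the best ratio proved against the optimal adaptive campaign.

\paragraph*{Our contribution}
We show that, once the campaign is long enough, neither persistence nor ignorance costs anything in the ratio. Let $\OPT(N)$ be the expected spread of the best adaptive campaign of $N$ trials with full knowledge, and let cascades have at most $B$ nodes. Our algorithm \algoname\ uses no graph, no model and no attribution. On every live-edge diffusion, the set $W$ of nodes it reaches satisfies
\begin{equation}\label{eq:main}
\E|W|\ \ge\ (1-1/e)\,\OPT(N)-C\,B\sqrt{KLN\log(eKBN)},
\end{equation}
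with $C$ an absolute constant (Theorem~\ref{th:main}). Up to the logarithm, this is the bound that Pasteris et al.~\cite{pasteris24} obtain when rewards simply add up over trials. We also prove the following.
\begin{itemize}
\item Any bandit algorithm for the game without persistence of Section~\ref{sec:game} yields an OIMP algorithm with the same ratio, provided that ratio is below $1$ (Theorem~\ref{th:reduction}). This gives $1-1/e$ for all submodular diffusions. Unbounded cascades are allowed.
\item What the best campaign reaches in $n$ trials can be reached in about $1.582\,n$ trials, up to a factor $1-\varepsilon$ and an additive term of the same order (Theorem~\ref{th:main}).
\item When audiences saturate, $\OPT(N)$ may be smaller than the additive term in~\eqref{eq:main}. A variant achieves $(1-1/e-\varepsilon)\OPT(N)-\tilde O(BKL^2/\varepsilon^2)$ (Theorem~\ref{th:mult}).
\item The ratio cannot be improved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, and it cannot be approached in fewer than order $KL$ trials (Theorem~\ref{th:lower}). The greedy oracle of~\cite{lagree,sun18} misses it on arbitrarily long campaigns (Proposition~\ref{prop:greedy}).
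\end{itemize}

The algorithm combines two ideas. First, it scores an activation according to how often the node was activated before. The scores are Good-Toulmin-type weights, which discount nodes that the campaign is going to reach anyway. Since the target ratio is below $1$, they need to look ahead only by a constant factor. Second, some of these weights are negative, which destroys submodularity. We restore it by showing the learner just one noisy bit per trial. Given those bits, every node's activation count remains nearly Poisson, and so its conditional expected weight is nonnegative.

\paragraph*{Comparison with previous guarantees}
The ratio of~\cite{sun18} needs a known network, but it holds for every $N$ with no additive term. The additive term in ours is the cost of learning. Our constants come from a compactness argument and we have not computed them. We do not treat the influencer fatigue variant of~\cite{lagree}.

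\section{Setting}

\subsection{Influence processes}

Let $V$ be a finite set of basic nodes and $[K]$ the set of influencers, with $K\ge2$ and $1\le L\le K$. As in~\cite{lei15,sun18}, a trial may use any seed set in $\cI:=\{I\subseteq[K]:|I|\le L\}$.

\begin{definition}[Diffusion]
A \emph{diffusion} assigns to each $I\subseteq[K]$ the law of a random cascade $S(I)\subseteq V$, with $S(\emptyset)=\emptyset$. Seeding $I$ produces a fresh sample from this law. Write $p_u(I):=\Prob(u\in S(I))$. The diffusion is \emph{submodular} if each $p_u$ is monotone and submodular. It is \emph{live-edge} if $S(I)=\bigcup_{k\in I}A_k$ for random sets $A_1,\dots,A_K$ with an arbitrary joint law.
\end{definition}

IC, LT and the triggering models are live-edge~\cite{kempe03}, as is the model of~\cite{lagree}. In a live-edge diffusion each $p_u$ is a \emph{coverage function}, that is, a nonnegative combination of the functions $I\mapsto\mathbf 1\{I\cap H\neq\emptyset\}$ with $H\subseteq[K]$. Live-edge diffusions are therefore submodular. So are general threshold models with submodular thresholds~\cite{mossel10}. All diffusions in this paper are submodular.

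\subsection{Campaigns with persistence}

\begin{problem}[OIMP without attribution]
In each of $N$ trials, choose $I\in\cI$ and observe the resulting cascade as a set of node identifiers. Neither $V$ nor the diffusion is known. Maximize $\E|W|$, where $W$ is the union of the $N$ cascades.
\end{problem}

The benchmark $\OPT(n)$ is the largest expected spread in $n$ trials of a policy that knows the diffusion, sees everything about past trials, and has unlimited computing power.

Our algorithm takes an integer $B\ge1$ that describes the size of one cascade. We put
\[
\xi:=\max_{I\in\cI}\E\,(|S(I)|-B)_+,\qquad \lambda:=\max_{I\in\cI}\E|S(I)|\le B+\xi,\qquad g:=\log(eKBN).
\]
If cascades have at most $B$ nodes, then $\xi=0$. The algorithm does not need to know $\xi$. The letter $C$ denotes constants that depend only on the indicated subscripts.

\subsection{The game without persistence}\label{sec:game}

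Consider the following game of $T$ trials. The history $\cH_{t-1}$ consists of a learner's random draws and observations before trial $t$. As a function of $\cH_{t-1}$, an adversary chooses a monotone submodular $f_t:2^{[K]}\to[0,1/2]$ with $f_t(\emptyset)=0$. The learner draws $I_t\in\cI$ and observes one bit $Y_t$. Given $\cH_{t-1}$ and the learner's draw, the mean of $Y_t$ is within a \emph{tolerance} $\zeta$ of $\frac12+f_t(I_t)$. The learner has \emph{$\alpha$-regret} $\rho$ if, for every adversary and every fixed $I^*\in\cI$,
\begin{equation}\label{eq:learner}
\E\sum_{t=1}^Tf_t(I_t)\ \ge\ \alpha\,\E\sum_{t=1}^Tf_t(I^*)-\rho .
\end{equation}

\begin{lemma}\label{lem:learner}
There are learners that take $O(K)$ operations per trial, do not need to know $\zeta$, and have $(1-1/e)$-regret
\begin{enumerate}
\item[(i)] $2\sqrt{KLT\log K}+2L\zeta T$ when all the $f_t$ are coverage functions;
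\item[(ii)] $5(KL\log K)^{1/3}T^{2/3}+2L\zeta T$ in general.
\end{enumerate}
\end{lemma}

We claim no novelty for this lemma. Part~(i) is the method of~\cite{pasteris24}. Part~(ii) combines it with online greedy selection~\cite{streeter08}, and a closely related estimator appears in~\cite{linearizations26}. Appendix~\ref{app:learner} proves both in the form we need, with noise, tolerance and an adaptive adversary.

\section{Algorithm}

\subsection{Look-ahead weights}

For $\kappa>0$ and $a,w\ge0$, let
\[
\psi_\kappa(a):=\kappa(1-e^{-a/\kappa}),\qquad h(w):=\sup_{a\ge0}\{\psi_1(a)-aw\}.
\]
Thus $h(w)=1-w+w\log w$ on $[0,1]$, and $h(w)=0$ for $w\ge1$. By definition,
\begin{equation}\label{eq:legendre}
\kappa\,h(w)+aw\ \ge\ \psi_\kappa(a)\qquad\text{for all }a,w\ge0 .
\end{equation}

The following idealization motivates the weights. Suppose that a node has been activated a Poisson number of times, with mean $b$. Rewarding only first activations gives it the average weight $e^{-b}$. We would rather give it the weight $e^{-b/\sigma}$ with $\sigma<1$. This is the probability that it would still be inactive had the campaign so far been $1/\sigma$ times longer. The potential $\psi_\sigma(b)$ has this weight as its $b$-derivative, and $h(e^{-b/\sigma})$ as its $\sigma$-derivative.

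Now let $\sigma$ grow at speed $\kappa$ during a campaign of unit length. Suppose that the learner collects as much weight as a competitor who activates the node at rate $a$. By~\eqref{eq:legendre}, the node can be credited with a growth of the potential at rate $\psi_\kappa(a)$, whatever $b$ is. When $\kappa<1$, the parameter $\sigma$ can end below $1$ and still start away from $0$.

The unbiased estimator of $e^{-b/\sigma}$ from a count $j$ is the Good-Toulmin weight $(1-1/\sigma)^j$~\cite{good56}. We use a finitely supported substitute. Fix $\kappa\in(0,1)$. For $s\in[0,1]$ set
\[
\sigma_s:=\frac{1-\kappa}3+\frac{1+2\kappa}3\,s,\qquad z_s:=\frac{1-\sigma_s}{1+\sigma_s}.
\]
With $P_n$ the Laguerre polynomials and $m\ge1$ an integer, define the weights $\beta_s(j)$ by
\begin{equation}\label{eq:weights}
\sum_{j\ge0}\beta_s(j)\frac{b^j}{j!}:=\Big(1+\sum_{n=1}^mz_s^n\big(P_n(b)-P_{n-1}(b)\big)\Big)^2+\frac1m\,\frac{b^{2m}}{(2m)!}.
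\end{equation}
They are smooth in $s$, with $\beta_s(0)=1$, $\beta_s(2m)>0$, and $\beta_s(j)=0$ for $j>2m$. Put
\[
\varphi_s(c):=\sum_{j<c}\beta_s(j),\qquad \Delta:=\sum_j\max_s|\beta_s(j)| .
\]
The degree $m$ and a noise parameter $\eta$ depend only on $\kappa$. They are supplied by Lemma~\ref{lem:weights}.

\subsection{Noisy feedback}

Algorithm~\ref{alg} begins by seeding fixed groups of influencers. This reaches all the nodes that are easy to activate, and these are ignored afterwards. It then lets a learner choose the seeds. The learner never sees a cascade. It receives a coin flip whose bias is proportional to the total weight of the cascade.

\begin{algorithm}[h]
\caption{-- \algoname}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K,L,N,B$, a parameter $\kappa\in(0,1)$, a learner
\STATE Set $\delta=\sqrt{Kg/N}$ and $M=16\Delta B/\eta$
\STATE Split $[K]$ into $\lceil K/L\rceil$ groups of size at most $L$
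\STATE \textbf{Initialization:} seed each group $\lceil Lg/\delta\rceil$ times (stop if the budget runs out)
\STATE Let $W_0$ be the set of nodes reached and $T$ the number of trials left; set all counts $c_u=0$
\FOR{$t=1,\dots,T$}
\STATE Seed the set $I_t$ chosen by the learner
\STATE Let $S_t$ be the activated nodes outside $W_0$, keeping only the first $B$ in a fixed order
\STATE Compute $X_t=\sum_{u\in S_t}\beta_{t/T}(c_u)$, then add $1$ to $c_u$ for each $u\in S_t$
\STATE Give the learner a bit $Y_t\sim\mathrm{Bernoulli}(\frac12+X_t/M)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With the learners of Lemma~\ref{lem:learner}, a trial takes $O(K)$ arithmetic operations and a constant number of dictionary operations per activated node.

\section{Analysis}

We first show that the counts look Poisson to the learner. We then compare \algoname\ with a static relaxation of the problem, and the relaxation with the best adaptive campaign.

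\subsection{Conditional law of the counts}

Call a node $u$ \emph{$\delta$-heavy} if $p_u(I)>\delta$ for some $I\in\cI$, and \emph{$\delta$-light} otherwise.

\begin{lemma}\label{lem:heavy}
Every $\delta$-heavy node has $p_u(D)>\delta/L$ for one of the groups $D$ of Algorithm~\ref{alg}. There are at most $2K\lambda/\delta$ such nodes.
\end{lemma}
\begin{proof}
By subadditivity, $p_u(\{k\})>\delta/L$ for some $k$. Take the group containing $k$. Each group accounts for at most $L\lambda/\delta$ nodes, and $L\lceil K/L\rceil\le2K$.
\end{proof}

\begin{definition}
A law $\pi$ on $\{0,1,\dots\}$ is \emph{$(\eta,\delta)$-Poisson} if there is $b\ge0$ such that
\begin{equation}\label{eq:poisson}
e^{-\eta}(b-2\delta j)\,\pi(j)\ \le\ (j+1)\,\pi(j+1)\ \le\ e^{\eta}\,b\,\pi(j)\qquad\text{for all }j\ge0.
\end{equation}
\end{definition}

We write $\pi[F]:=\sum_j\pi(j)F(j)$. The next lemma says that the idealized calculation survives for such laws.

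\begin{lemma}\label{lem:weights}
For each $\kappa\in(0,1)$ there are $m$, $C_0$ and $\eta,\delta_0\in(0,1/8]$ such that, for all $\delta\le\delta_0$, all $s\in[0,1]$ and every $(\eta,\delta)$-Poisson law $\pi$,
\[
\text{(a) }\ \pi[\beta_s]\ge0,\qquad
\text{(b) }\ \pi[\partial_s\varphi_s]\ge\kappa\,h\big(\pi[\beta_s]+C_0\delta\big),\qquad
\text{(c) }\ \pi[\varphi_1]\le1-\pi(0).
\]
\end{lemma}

The proof is in Appendix~\ref{app:weights}. Since $\eta$ does not shrink with $N$, the noise will cost only a constant factor in the regret.

In the next lemma we condition on an initialization whose set $W_0$ contains all $\delta$-heavy nodes. Let $U:=V\setminus W_0$, and let $c_u(t)$ be the count of $u\in U$ after trial $t$. Let $q_u(I)$ be the probability that $u\in S_t$ when $I$ is seeded. Then
\begin{equation}\label{eq:q}
q_u(I)\le p_u(I)\le\delta,\qquad\sum_{u\in U}\big(p_u(I)-q_u(I)\big)\le\xi .
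\end{equation}

\begin{lemma}\label{lem:posterior}
If $\delta\le1/2$, then for all $u\in U$ and $0\le t\le T$, the conditional law of $c_u(t)$ given the learner's history $\cH_t$ is $(\eta,\delta)$-Poisson.
\end{lemma}
\begin{proof}
Fix the history, and hence the seed sets $I_\tau$ and bits $Y_\tau$ for $\tau\le t$. Let $Q$ be the law under which $S_1,\dots,S_t$ are generated independently from these fixed seed sets. The learner's draws depend on the cascades only through earlier bits. By Bayes' rule, the conditional law of $(S_1,\dots,S_t)$ therefore has density with respect to $Q$ proportional to
\[
\Lambda(S_1,\dots,S_t):=\prod_{\tau\le t}\Big(\frac12+(2Y_\tau-1)\frac{X_\tau}M\Big).
\]

\textbf{(1) One cascade has little effect on $\Lambda$.} Replace one $S_\tau$ by another set of size at most $B$. This alters the contributions to $X_1,\dots,X_t$ of at most $2B$ nodes. A node is scored at most once at each value of its count. Its contributions thus have total absolute value at most $\Delta$, both before and after the replacement. So $(X_1,\dots,X_t)$ moves by at most $4\Delta B$ in $\ell_1$ norm. Every factor of $\Lambda$ is at least $1/4$, because $|X_\tau|\le\Delta B$. Hence $\log\Lambda$ moves by at most $16\Delta B/M=\eta$.

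\textbf{(2) Activation patterns.} For $J\subseteq[t]$, let $E_J$ be the event that $u\in S_\tau$ exactly for $\tau\in J$, and let $\nu(J)$ be its conditional probability. Put $o_\tau:=q_u(I_\tau)/(1-q_u(I_\tau))\le2\delta$. Then $\nu(J)$ is proportional to $\E_Q[\Lambda\mid E_J]\prod_{\tau\in J}o_\tau$. For $\tau\notin J$, the laws $Q(\cdot\mid E_J)$ and $Q(\cdot\mid E_{J\cup\{\tau\}})$ are product laws that differ only in coordinate $\tau$. Step~(1) gives
\[
e^{-\eta}o_\tau\,\nu(J)\le\nu(J\cup\{\tau\})\le e^\eta o_\tau\,\nu(J).
\]
If either event is $Q$-null, all three terms vanish.

\textbf{(3) Summation.} Sum over all $J$ with $|J|=j$ and all $\tau\notin J$. The middle term becomes $(j+1)\Prob(c_u(t)=j+1\mid\cH_t)$. With $b:=\sum_\tau o_\tau$, each sum $\sum_{\tau\notin J}o_\tau$ lies in $[b-2\delta j,b]$. This is~\eqref{eq:poisson}.
\end{proof}

The proof uses no independence between different nodes of a cascade.

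\subsection{Comparison with a static relaxation}

For $x\in\mathbb R_+^{\cI}$, let $|x|:=\sum_Ix_I$ and $a_u(x):=\sum_Ix_I\,p_u(I)$. One may think of $x_I$ as the number of trials devoted to $I$. For $\kappa>0$ and real $n\ge0$, define
\[
G_\kappa(n):=\max_{|x|\le n}\sum_{u\in V}\psi_\kappa(a_u(x)).
\]
Let $G^\delta_\kappa(n)\le G_\kappa(n)$ be the same maximum with the sum restricted to $\delta$-light nodes. The function $G_\kappa$ is nondecreasing and $\lambda$-Lipschitz, with $G_\kappa(0)=0$.

\begin{proposition}\label{prop:static}
Let $\alpha\in(0,1]$ and $\kappa\in(0,1)$. Suppose that the learner has $\alpha$-regret $\rho$ over its $T$ trials, at tolerance $\xi/B$. If the diffusion is live-edge, this is required only for coverage functions. Then \algoname\ satisfies
\[
\E|W|\ \ge\ G_\kappa(\alpha N)-C_\kappa\big(B\rho+B\sqrt{KNg}+N\xi\big).
\]
\end{proposition}
\begin{proof}
Note that $\sqrt{KNg}=\delta N\ge1$ and $G_\kappa(\alpha N)\le(B+\xi)N$. The claim is thus trivial if $\xi>B$ or $\delta>\delta_0$. Assume otherwise, so that $\lambda\le2B$.

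\textbf{(1) Initialization.} It takes at most $4Kg/\delta=4\delta N\le N/2$ trials. Hence $G_\kappa(\alpha T)\ge G_\kappa(\alpha N)-8\delta BN$. By Lemma~\ref{lem:heavy}, it misses some heavy node with probability at most $(4KB/\delta)e^{-g}\le2/(\delta N)\le2\delta$. That event costs at most $4\delta BN$ in the claimed bound. We now condition on an initialization that misses no heavy node.

\textbf{(2) The learner faces a submodular game.} Let $\pi_{u,t}$ be the conditional law of $c_u(t-1)$ given $\cH_{t-1}$, and put
\[
f_t(I):=\frac1M\sum_{u\in U}\pi_{u,t}[\beta_{t/T}]\;p_u(I).
\]
By Lemmas~\ref{lem:posterior} and~\ref{lem:weights}(a), each $\pi_{u,t}[\beta_{t/T}]$ lies in $[0,\Delta]$. So $f_t$ is monotone and submodular, takes values in $[0,1/2]$, and is determined by $\cH_{t-1}$. In the live-edge case it is a coverage function.

Given $\cH_{t-1}$ and the learner's draw, the counts still have the laws $\pi_{u,t}$, and $S_t$ is independent of them. The conditional mean of $X_t$ is thus $\sum_u\pi_{u,t}[\beta_{t/T}]\,q_u(I_t)$. By~\eqref{eq:q}, this is within $\Delta\xi$ of $Mf_t(I_t)$. Since $\Delta\xi/M\le\xi/B$, inequality~\eqref{eq:learner} applies.

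Let $x$ attain $G_\kappa(\alpha T)$ with $|x|=\alpha T$, and write $a_u=a_u(x)$. Average~\eqref{eq:learner} over $I^*$ with weights $x_{I^*}/(\alpha T)$. This gives
\begin{equation}\label{eq:score}
\E\sum_tX_t\ \ge\ \frac1T\sum_t\sum_{u\in U}a_u\,\E\,\pi_{u,t}[\beta_{t/T}]-M\rho-\Delta\xi T .
\end{equation}

\textbf{(3) The potential.} We have $\varphi_s(0)=0$ and $\varphi_s(c+1)-\varphi_s(c)=\beta_s(c)$. Telescoping gives
\[
\sum_{u\in U}\varphi_1(c_u(T))=\sum_t\sum_{u\in U}\int_{(t-1)/T}^{t/T}\partial_s\varphi_s(c_u(t-1))\,ds+\sum_tX_t .
\]
Take expectations and insert~\eqref{eq:score}. On the $t$-th interval, $|\beta_{t/T}-\beta_s|\le C_\kappa/T$. By Lemma~\ref{lem:weights}(b) and~\eqref{eq:legendre},
\[
\pi_{u,t}[\partial_s\varphi_s]+a_u\,\pi_{u,t}[\beta_{t/T}]\ \ge\ \psi_\kappa(a_u)-(C_0\delta+C_\kappa/T)\,a_u .
\]
Integrate over $s$ and use $\sum_ua_u\le2BT$. We obtain
\[
\E\sum_{u\in U}\varphi_1(c_u(T))\ \ge\ \sum_{u\in U}\psi_\kappa(a_u)-C_\kappa(\delta BN+B\rho+N\xi).
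\]
By Lemmas~\ref{lem:posterior} and~\ref{lem:weights}(c), the left side is at most $\E|W\cap U|$. Each node of $W_0$ contributes $1\ge\psi_\kappa(a_u)$ to $|W|$. Adding these nodes turns the sum on the right into $G_\kappa(\alpha T)$, and step~(1) concludes.
\end{proof}

\subsection{Comparison with adaptive campaigns}

An adaptive policy chooses among exponentially many seed sets and can steer toward the nodes it happens to have missed. We bound its advantage by an entropy-regularized value function.

\begin{lemma}\label{lem:adaptive}
For all $\theta>1$, $\delta>0$ and integers $n\ge1$,
\[
\OPT(n)\ \le\ G^\delta_\theta(n)+\frac{2K\lambda}\delta+C_\theta\,\delta nBL\log K+n\xi .
\]
\end{lemma}
\begin{proof}
Heavy nodes contribute at most $2K\lambda/\delta$. Keeping only the first $B$ light nodes of each cascade loses at most $n\xi$ in expectation, and can only lower the $p_u(I)$. The rest of the proof does not use submodularity. We may therefore assume that $|S(I)|\le B$ and $p_u(I)\le\delta$ for all $u$ and $I\in\cI$.

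Write $\psi=\psi_\theta$ and $\kl(a,a'):=a\log(a/a')-a+a'$. Let $c_\theta:=\kl(1/\theta,1)>0$ and $\Gamma:=B\delta/c_\theta$. For a set $R$ of nodes not yet reached and $0\le j\le n$, define
\[
\Psi(R,x):=\sum_{u\in R}\psi(a_u(x))+\Gamma\sum_{I\in\cI}x_I\Big(1+\log\frac n{x_I}\Big),\qquad v_j(R):=\max_{|x|\le j}\Psi(R,x).
\]
On $\{|x|\le n\}$, the sum over $I$ is nondecreasing in each coordinate and at most $n(1+\log|\cI|)$. We claim that, for $j<n$, $I\in\cI$ and $S=S(I)$,
\begin{equation}\label{eq:bellman}
\E\big[\,|S\cap R|+v_j(R\setminus S)\big]\ \le\ v_{j+1}(R)+\delta B .
\end{equation}
Since $v_0=0$, induction then bounds the spread of any policy by $v_n(V)+n\delta B$. As $|\cI|\le(K+1)^L$, this proves the lemma.

Let $x^\circ$ attain $v_j(R)$, and put $a^\circ_u=a_u(x^\circ)$. If $j\ge1$, all coordinates of $x^\circ$ are positive, because the entropy has infinite slope at $0$. Concavity and first-order optimality give, for $|x|\le j$,
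\[
\Psi(R,x)\le v_j(R)-\Gamma D(x),\qquad D(x):=\sum_I\kl(x_I,x^\circ_I).
\]
For $j=0$ this holds with $D=0$. The function $\kl$ is nonnegative, homogeneous and subadditive. Hence $\kl(a_u(x),a_u^\circ)\le\delta D(x)$ for every $u$.

If $a_u(x)\ge a^\circ_u/\theta$, concavity gives $\psi(a_u(x))\ge\psi(a^\circ_u)/\theta$. Otherwise $\kl(a_u(x),a^\circ_u)\ge c_\theta a_u^\circ\ge c_\theta\psi(a^\circ_u)$. In both cases
\[
\psi(a^\circ_u)/\theta-\psi(a_u(x))\le\delta D(x)/c_\theta=\Gamma D(x)/B .
\]
Using $|S|\le B$ and $\psi'=1-\psi/\theta$, we get, for every $|x|\le j$,
\[
|S\cap R|+\Psi(R\setminus S,x)=\Psi(R,x)+\sum_{u\in S\cap R}\big(1-\psi(a_u(x))\big)\le v_j(R)+\sum_{u\in S\cap R}\psi'(a^\circ_u).
\]
Maximize over $x$ and take expectations. Since $|\psi''|\le1$ and $\sum_up_u(I)^2\le\delta B$,
\[
\sum_{u\in R}p_u(I)\psi'(a^\circ_u)\le\sum_{u\in R}\big(\psi(a^\circ_u+p_u(I))-\psi(a^\circ_u)\big)+\delta B\le v_{j+1}(R)-v_j(R)+\delta B .
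\]
The last step compares $x^\circ$ with the point obtained by adding $1$ to $x^\circ_I$. This proves~\eqref{eq:bellman}.
\end{proof}

\subsection{Theoretical guarantees}

\begin{theorem}[Reduction]\label{th:reduction}
Let $\mu\in(0,1)$. Run \algoname\ with $\kappa=\sqrt\mu$ and a learner of $\alpha$-regret $\rho$, as in Proposition~\ref{prop:static}. Then
\[
\E|W|\ \ge\ \mu\,\OPT\big(\lfloor\alpha N/\mu\rfloor\big)-C_\mu\big(B\rho+B\sqrt{KLNg}+N\xi\big).
\]
In particular, if $\alpha<1$, the choice $\mu=\alpha$ gives the leading term $\alpha\,\OPT(N)$.
\end{theorem}
\begin{proof}
Put $n=\lfloor\alpha N/\mu\rfloor\le N/\mu$. The claim is trivial if $n=0$ or $\xi>B$. Otherwise let $\theta=1/\sqrt\mu$. Then $\psi_\kappa(a)=\mu\,\psi_\theta(a/\mu)$, so
\[
G_\kappa(\alpha N)=\mu\,G_\theta(\alpha N/\mu)\ge\mu\,G_\theta(n).
\]
Lemma~\ref{lem:adaptive}, applied with threshold $\sqrt{K/(nL\log K)}$, gives $G_\theta(n)\ge\OPT(n)-C_\mu B\sqrt{KLn\log K}-n\xi$. Proposition~\ref{prop:static} concludes.
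\end{proof}

\begin{theorem}[Spread]\label{th:main}
Let $\mu\in[1-1/e,1)$ and $n=\lfloor(1-1/e)N/\mu\rfloor$. With $\kappa=\sqrt\mu$ and the corresponding learner of Lemma~\ref{lem:learner}, \algoname\ satisfies
\[
\E|W|\ \ge\ \mu\,\OPT(n)-C_\mu LN\xi-C_\mu B\cdot
\begin{cases}\sqrt{KLNg}&\text{for live-edge diffusions,}\\ (KLg)^{1/3}N^{2/3}&\text{for submodular diffusions.}\end{cases}
\]
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:learner}, with $\zeta=\xi/B$, into Theorem~\ref{th:reduction}. In the second case, the claim is trivial for $N<KLg$, and otherwise $\sqrt{KLNg}\le(KLg)^{1/3}N^{2/3}$.
\end{proof}

The choice $\mu=1-1/e$ gives~\eqref{eq:main}. The choice $\mu=1-\varepsilon$ gives a statement about time: the algorithm nearly matches the best campaign that is shorter by the factor $1-1/e$.

\paragraph*{Remark}
The term in $\xi$ covers networks in which cascades are usually small but have no useful deterministic bound. If $\Prob(|S(I)|>y)\le2e^{-y/\chi}$ for all $y$ and $I\in\cI$, then $B=\lceil\chi\log(2LN)\rceil$ gives $LN\xi\le\chi$. The size of the network still does not appear.

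\section{OIMP with saturating audiences}

In a long campaign most activations may be repeats, so that $\OPT(N)$ is far below $BN$. Bound~\eqref{eq:main} may then be empty. The remedy is to group trials into batches that each bring about $B$ new nodes.

\begin{theorem}\label{th:mult}
For every $\varepsilon\in(0,1)$ there is a polynomial-time algorithm such that, on every live-edge diffusion with $\xi=0$,
\[
\E|W|\ \ge\ (1-1/e-\varepsilon)\,\OPT(N)-C\,\varepsilon^{-2}BKL^2g^3 .
\]
\end{theorem}
\begin{proof}
Let $\alpha=1-1/e$, $\kappa=\sqrt\alpha$ and $\ell=\lceil3g\rceil$. It suffices to obtain the ratio $\alpha-4\varepsilon$ for $\varepsilon\le1/8$. We may assume $\varepsilon N\ge1$, since otherwise $\OPT(N)\le B/\varepsilon$.

\textbf{(1) Calibration.} For the scales $r=1,2,4,\dots$ in turn, and for each $k\in[K]$, seed $\{k\}$ in blocks of $r\ell$ trials until a block is \emph{poor}, meaning that it brings fewer than $B\ell$ new nodes. Stop after $N_1=\lceil\varepsilon N\rceil$ trials. Let $W_1$ be the set reached. From now on $r$ denotes the last completed scale, with $r=1/2$ if there is none.

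At most $|W_1|/(B\ell)$ completed blocks are not poor, and each has length at most $2r\ell$. There are at most $K$ other blocks per scale. Therefore
\begin{equation}\label{eq:calib}
\varepsilon N\le2r|W_1|/B+4rK\ell .
\end{equation}

Within a block, let $Z_t\in[0,B]$ be the number of new nodes at trial $t$, and let $R_t$ be its conditional mean, which is the remaining potential of $k$. By convexity, the conditional mean of $e^{-Z_t/B}$ is at most $e^{-\alpha R_t/B}$. So $\exp\sum_t(\alpha R_t-Z_t)/B$ is a supermartingale. The probability that a block is poor although $\sum_tR_t\ge4B\ell$ is thus at most $e^{\ell-4\alpha\ell}\le e^{-\ell}$. This happens for some block with probability at most $1/N$, which costs at most $B$. We condition on a calibration in which it does not happen.

Remaining potentials never increase, so all of them are now at most $4B/r$. Put $n=\max(1,\lfloor r/L\rfloor)$. The \emph{residual} diffusion $S(I)\setminus W_1$ has mean size at most $\min(B,4BL/r)\le4B/n$. Since $n\ge r/(2L)$, inequality~\eqref{eq:calib} gives
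\begin{equation}\label{eq:batches}
\bar N:=N/n\le(4L/\varepsilon)\,(|W_1|/B+2K\ell).
\end{equation}

\textbf{(2) Batching.} Treat $n$ consecutive trials with the same seeds as one trial, whose cascade is the union of the $n$ residual cascades. This is again a live-edge diffusion. There is room for $N'=\lfloor(N-N_1)/n\rfloor\le\bar N$ batches. Since $n\le N_1\le2\varepsilon N$, we have $nN'\ge(1-4\varepsilon)N$.

The size $Z$ of a batched cascade is at most a sum of independent variables in $[0,B]$ of total mean at most $4B$. Hence $\E e^{Z/B}\le e^{4(e-1)}\le e^7$. With $B'=(\ell+7)B$, it follows that $\E(Z-B')_+\le Be^{-\ell}\le B/(LN)$.

Run \algoname\ on the batches, with size parameter $B'$ and learner~(i). By Proposition~\ref{prop:static}, the expected number of nodes it adds to $W_1$ is at least
\[
G^{\mathrm{batch}}_\kappa(\alpha N')-CBg^{3/2}\sqrt{KL\bar N}.
\]

\textbf{(3) Batching loses little.} Let $\delta=n^{-1}\sqrt{K/(L\bar N)}$. Let $G^\delta$ and $\OPT'$ refer to the residual diffusion. Apply Lemma~\ref{lem:adaptive} with $\theta=1/\sqrt\alpha$ and $\lambda\le4B/n$:
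\[
G^\delta_\kappa(\alpha N)=\alpha\,G^\delta_\theta(N)\ge\alpha\,\OPT'(N)-CBg\sqrt{KL\bar N}.
\]
A light node has batched activation probability $1-(1-p_u(I))^n\ge np_u(I)(1-n\delta)$. Take $x$ attaining $G^\delta_\kappa(\alpha N)$, and use $(N'/N)x$ in the batched relaxation. Each light node receives intensity at least $(1-4\varepsilon-n\delta)a_u(x)$. As $\psi_\kappa$ is increasing, concave and $1$-Lipschitz,
\[
G^{\mathrm{batch}}_\kappa(\alpha N')\ge(1-4\varepsilon)\,G^\delta_\kappa(\alpha N)-n\delta\cdot4B\bar N .
\]
The last term is at most $4B\sqrt{K\bar N}$.

\textbf{(4) Conclusion.} We have $\OPT(N)\le|W_1|+\OPT'(N)$. The conditional expected spread is therefore at least $(1-4\varepsilon)\alpha\,\OPT(N)-CBg^{3/2}\sqrt{KL\bar N}$. Now use~\eqref{eq:batches}, Jensen's inequality and $\E|W_1|\le\OPT(N)$. The expected error is at most
\[
CLg^{3/2}\sqrt{BK\,\OPT(N)/\varepsilon}+CBKLg^2/\sqrt\varepsilon\ \le\ \varepsilon\,\OPT(N)+C\varepsilon^{-2}BKL^2g^3 .
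\]
Finally, $(1-4\varepsilon)\alpha-\varepsilon\ge\alpha-4\varepsilon$.
\end{proof}

\section{Lower bounds}

When $\OPT(N)$ is of order $BN$, bound~\eqref{eq:main} approaches the ratio $1-1/e$ after $\tilde O(KL)$ trials. Both the ratio and this length are the best possible.

\begin{theorem}\label{th:lower}
Consider live-edge diffusions whose cascades have at most $B$ nodes.
\begin{enumerate}
\item[(i)] If $K\ge5L$ and $N\le KL/80$, every algorithm has $\E|W|\le0.56\,\OPT(N)$ on some diffusion with $\OPT(N)\ge0.89BN$.
\item[(ii)] Let $\varepsilon,c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(K,B,N)$ guarantees $\E|W|\ge(1-1/e+\varepsilon)\OPT(N)-\mathrm{poly}(K,B)\,N^{1-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $J\subseteq[K]$ with $|J|\le L$, define a diffusion as follows. Draw one of $100N$ disjoint blocks of $B$ nodes uniformly. Independently, draw $H=[K]$ with probability $0.1$, $H=\{k\}$ with probability $0.8/L$ for each $k\in J$, and $H=\emptyset$ otherwise. Let $A_k$ be the block if $k\in H$, and empty if not. A nonempty seed set $I$ then activates the block with probability $0.1+0.8|I\cap J|/L$. If $|J|=L$, always seeding $J$ gives $\OPT(N)\ge100BN(1-e^{-0.009})\ge0.895BN$.

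Let $n_k$ be the number of trials that seed $k$. Fix $J$ with $|J|=L-1$, and $k\notin J$. The Kullback-Leibler divergence between the observations under $J$ and under $J\cup\{k\}$ is at most $\E_J[n_k](0.8/L)^2/0.09\le7.2\,\E_J[n_k]/L^2$. The average of $\E_J[n_k]$ over $k\notin J$ is at most $LN/(K-L+1)\le5LN/(4K)$. By the inequalities of Pinsker and Jensen, the average of $\E_{J\cup\{k\}}[n_k/N]$ is at most
\[
\frac{5L}{4K}+\sqrt{\frac{4.5N}{KL}}\ <\ \frac12 .
\]
Now average over $J$. For a uniformly random $L$-set, the expected spread is at most $(0.1+0.8/2)BN$, and $0.5/0.895<0.56$.

(ii) Given sets $E_1,\dots,E_K\subseteq[B]$, it is NP-hard to distinguish the case where some $L$ of them cover $[B]$ from the case where any $L$ cover at most a fraction $\gamma:=1-1/e+\varepsilon/3$~\cite{feige98}. Simulate the diffusion $A_k=\{i\}\times E_k$, with $i$ uniform in $[N^2]$. In the first case $\OPT(N)\ge B(N-1)$. For a polynomially large $N$, the algorithm then has $\E|W|\ge(\gamma+\varepsilon/3)BN$. Hence $|W|>\gamma BN$ with probability at least $\varepsilon/3$. In the second case this never happens.
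\end{proof}

The \emph{greedy oracle} knows the diffusion. In each trial it adds, $L$ times, the influencer with the largest marginal expected number of new nodes, breaking ties by index. It is the exact form of the \textsc{Oracle} baseline of~\cite{lagree} and of \textsc{AdaGreedy}~\cite{sun18}.

\begin{proposition}\label{prop:greedy}
There are $K,L$ and $c>0$ such that, for all large $N$, some live-edge diffusion with $B=1$ has $\OPT(N)\ge N/4$, while the greedy oracle has expected spread at most $(1-1/e-c)\OPT(N)$.
\end{proposition}
\begin{proof}
The influencers are, in order, $d_1,\dots,d_L,o_1,\dots,o_L,z_1,\dots,z_L$. Let $H=\{o_i,d_J\}$, where $i$ is uniform in $[L]$ and, independently, $\Prob(J=j)=L^{-1}(1-1/L)^{j-1}$. We omit $d_J$ if $J>L$. Fix a small $\gamma>0$. There is a large pool of $N^2$ nodes and a small pool of $\lfloor\gamma N/3\rfloor$ nodes. In each trial at most one of the following happens:
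\begin{itemize}
\item with probability $1/3$, the influencers in $H$ reach a uniform node of the large pool;
\item with probability $\gamma$, the influencers in $H$ reach a uniform node of the small pool;
\item with probability $1/3$, a uniformly chosen $z_i$ reaches a uniform node of the small pool.
\end{itemize}
Measure spreads in units of $N/3$ and let $N\to\infty$. Always seeding $o_1,\dots,o_L$ yields $1+(1-e^{-3})\gamma$.

Let $y$ be the unreached fraction of the small pool. After $d_1,\dots,d_{j-1}$ are chosen, $d_j$ and each $o_i$ have marginal gain $(1+3\gamma y+o(1))(1-1/L)^{j-1}/(3L)$, with exact ties. Each $z_i$ has marginal gain $y/(3L)$. The oracle thus seeds an initial segment of the $d_j$, and fills the remaining fraction $x$ of its slots with the $z_i$. For $y\in[e^{-0.9},1]$ we have $x=1+\log y+O(\gamma+1/L)$.

In this range, up to factors $1+O(\gamma+1/L)$, a trial reaches a new node of the small pool with probability $xy/3$. Compared with seeding all the $d_j$, it forgoes $(e^{x-1}-e^{-1})/3$ expected activations in the large pool. By the law of large numbers, $y$ crosses the range in $O(\gamma N)<N$ trials. Since $dy=y\,dx$ to the same accuracy, the total forgone is
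\[
(1+O(\gamma+1/L))\,\frac\gamma e\int_{0.1}^1\frac{e^x-1}x\,dx\ \ge\ 0.42\,\gamma
\]
for small $\gamma$ and large $L$, where we used $(e^x-1)/x\ge1+x/2$. Even if the oracle reaches the whole small pool, its spread is at most $1-1/e+O(1/L)+0.58\gamma$. Since $(1-1/e)(1-e^{-3})>0.6$, it suffices to take $\gamma$ small and then $L$ large.
\end{proof}

The gap $c$ is small, but it does not vanish with $N$. By~\eqref{eq:main}, \algoname\ overtakes the greedy oracle on these instances.

\section{Other related work}

On a known network, the non-adaptive multi-round problem is submodular maximization over a partition matroid~\cite{sun18}. The algorithm of~\cite{calinescu11} therefore gives $1-1/e$ against the best \emph{non-adaptive} campaign. It evaluates many complete campaigns before committing to one, which is impossible in OIMP. Wang et al.~\cite{wang19} study a related distinct-user objective with edge-level feedback. Iacob et al.~\cite{iacob22} add contexts to the model of~\cite{lagree}.

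Without persistence, Nikolaou and Terzi~\cite{nikolaou26} recently obtained $\sqrt T$ regret in polynomial time for all monotone submodular rewards. Theorem~\ref{th:reduction} transfers such a bound to OIMP if it holds in the game of Section~\ref{sec:game}. We have not checked this for their algorithm.

Several of our tools have known ancestors. Maximizing a concave function of accumulated rewards through linear scores is the approach of~\cite{agrawal14,berthet17}. Weights that depend on how often an element is covered are used by Filmus and Ward~\cite{filmus12}. Smoothed Good-Toulmin estimators predict unseen species from one or several populations~\cite{orlitsky16,raghunathan17}, and Eriksson~\cite{eriksson26} studies prediction from set-valued samples. Using noise to preserve statistical validity under adaptive decisions comes from differential privacy~\cite{dwork15}; see~\cite{neel18} for bandits and~\cite{jung20} for the view through conditional laws. In Lemma~\ref{lem:posterior}, this idea serves to make a signed objective exactly submodular for the learner.

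\section{Conclusion}

A marketer who sees only who was reached can obtain, within one sufficiently long campaign, the ratio $1-1/e$ of one-shot influence maximization on a known graph. This holds with several seeds per trial, with overlapping and correlated cascades, and against the best adaptive campaign. Three questions remain. The additive term of Theorem~\ref{th:mult} exceeds the lower bound of order $BKL$ by a factor $L$ and logarithms. Practical use calls for weights with small explicit constants. Finally, we do not know the best ratio under influencer fatigue.

\appendix

\section{Analysis of the look-ahead weights}\label{app:weights}

We use the following classical facts~\cite{szego}. For $b\ge0$ and $|z|<1$,
\[
(1-z)\sum_{n\ge0}z^nP_n(b)=e^{-bz/(1-z)},\qquad P_n(0)=1,\qquad P_n'=-\sum_{i<n}P_i .
\]
The functions $e_n(b):=e^{-b/2}P_n(b)$ satisfy $|e_n|\le1$ and have norm $1$ in $L^2(0,\infty)$. It follows that $|e_n'|\le n+1/2$.

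\begin{proof}[Proof of Lemma~\ref{lem:weights}]
\textbf{(1) Poisson laws.} Let $w_s(b)$ and $\Phi_s(b)$ be the means of $\beta_s$ and $\varphi_s$ under the Poisson law of mean $b$. Then $\Phi_s(b)=\int_0^bw_s$. By~\eqref{eq:weights},
\[
w_s(b)=F_s(b)^2+\frac1m\,\frac{e^{-b}b^{2m}}{(2m)!},\qquad F_s:=e_0+\sum_{n=1}^mz_s^n(e_n-e_{n-1}).
\]
In particular $w_s(0)=1$ and $w_s>0$.

Let $m\to\infty$. Since $0<z_s\le z_0<1$, the functions $F$, $\partial_sF$, $\partial_bF$ and $\partial_s\partial_bF$ converge uniformly on $[0,1]\times[0,\infty)$ to bounded limits. Moreover, $F$ and $\partial_sF$ converge in $L^2(db)$, uniformly in $s$. The second term of $w_s$, its derivative and its integral are all bounded by $1/m$. By the generating function, the limit of $w_s$ is $w^\circ_s(b)=e^{-b/\sigma_s}$. We conclude that $w$, $\partial_bw$ and $\partial_s\partial_bw$ converge uniformly, and that $w$ and $\partial_sw$ converge in $L^1(db)$, uniformly in $s$.

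Put $\bar b=\min(b,1)$. The three ratios
\[
\frac{1-w_s(b)}{\bar b},\qquad\frac{\partial_s\Phi_s(b)}{\bar b^2},\qquad\frac{1-e^{-b}-\Phi_1(b)}{\bar b^2}
\]
then converge uniformly on $[0,1]\times(0,\infty)$. For $b\le1$, integrate the derivatives from $0$, using $w_s(0)=1$ and $\partial_sw_s(0)=0$. For $b\ge1$, use the uniform and $L^1$ convergence. Next, $h(w)=(1-w)_+^2\,h_0(w)$, where $h_0$ is bounded, uniformly continuous and equal to $1/2$ on $[1,\infty)$. So $h(w_s(b))/\bar b^2$ also converges uniformly.

The limit $\Phi^\circ_s=\psi_{\sigma_s}$ satisfies $\partial_s\Phi^\circ_s=\frac{1+2\kappa}3h(w^\circ_s)$, and $\frac{1+2\kappa}3>\kappa$. Because $\sigma_s\le\sigma_1<1$, both $h(w^\circ_s(b))$ and $1-e^{-b}-\Phi^\circ_1(b)$ are at least a positive constant times $\bar b^2$. We can therefore fix $m$ and $c>0$ such that, for all $s$ and $b$,
\begin{equation}\label{eq:strict}
w_s(b)>0,\qquad\partial_s\Phi_s(b)-\kappa h(w_s(b))\ge c\bar b^2,\qquad1-e^{-b}-\Phi_1(b)\ge c\bar b^2 .
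\end{equation}
We also take $m$ so large that $r_s:=1-\beta_s(1)=-\partial_bw_s(0)$ is positive for all $s$. This is possible because $r_s\to1/\sigma_s$ uniformly.

Recall that $\varphi_s(0)=0$, that $\varphi_s(1)=1$, and that $\varphi_s(j)$ has a constant value $\varphi_s(\infty)$ for $j>2m$. Letting $b\to0$ and $b\to\infty$ in~\eqref{eq:strict} gives
\begin{equation}\label{eq:ends}
\partial_s\varphi_s(2)>\kappa r_s^2,\qquad\varphi_1(2)<1,\qquad\partial_s\varphi_s(\infty)>\kappa,\qquad\varphi_1(\infty)<1 .
\end{equation}

\textbf{(2) Nearly Poisson laws.} Set $C_0=4\max_sr_s$, and suppose that no $\eta,\delta_0$ work. Then there are $\eta_n,\delta_n\to0$, points $s_n$, and $(\eta_n,\delta_n)$-Poisson laws $\pi_n$ with parameters $b_n$, each violating (a), (b) or (c). Pass to a subsequence with $s_n\to s$ and $b_n\to b\in[0,\infty]$. We show that all three inequalities hold for large $n$, which is a contradiction.

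\emph{Case $0<b<\infty$.} By~\eqref{eq:poisson}, $\pi_n(j)/\pi_n(0)\to b^j/j!$, and for large $n$ these ratios are at most $(2b)^j/j!$. So $\pi_n$ tends in total variation to the Poisson law of mean $b$. The strict inequalities~\eqref{eq:strict} and the continuity of $h$ give (a)--(c).

\emph{Case $b=\infty$.} By~\eqref{eq:poisson}, $\pi_n(j)=o(1)\,\pi_n(j+1)$ for each fixed $j$. Hence $\pi_n[\beta_{s_n}]=(\beta_s(2m)+o(1))\,\pi_n(2m)\ge0$, which is~(a). Also $\pi_n(j)\to0$ for each $j$. The left sides of (b) and (c) thus tend to $\partial_s\varphi_s(\infty)$ and $\varphi_1(\infty)$. Both inequalities follow from~\eqref{eq:ends} and $h\le1$.

\emph{Case $b=0$.} For large $n$ we have $\pi_n(j+1)\le2b_n\pi_n(j)$ for all $j$. Therefore
\begin{align*}
\pi_n[\beta_{s_n}]&=1-(r_s+o(1))\,\pi_n(1),\\
\pi_n[\partial_s\varphi_{s_n}]&=(\partial_s\varphi_s(2)+o(1))\,\pi_n(2),\\
1-\pi_n(0)-\pi_n[\varphi_1]&=(1-\varphi_1(2)+o(1))\,\pi_n(2).
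\end{align*}
This gives (a) and (c). Let $x_n=(b_n-2\delta_n)_+$. By~\eqref{eq:poisson}, $\pi_n(1)\le(1+o(1))(x_n+2\delta_n)$ and $\pi_n(2)\ge(1-o(1))x_n^2/2$. By the choice of $C_0$,
\[
\pi_n[\beta_{s_n}]+C_0\delta_n\ge1-(r_s+o(1))\,x_n .
\]
Since $h$ is nonincreasing, the right side of (b) is at most $(\kappa r_s^2+o(1))x_n^2/2$. The first inequality of~\eqref{eq:ends} now gives~(b).
\end{proof}

\section{Analysis of the learners}\label{app:learner}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Both bounds are trivial if $T<KL\log K$, so assume otherwise. Let $\alpha=1-1/e$. By monotonicity we may take $|I^*|=L$. Let $y^*$ be uniform on $I^*$.

\textbf{(1) Linearization.} Fix $f=f_t$ and a distribution $y$ on $[K]$. For independent draws $k_1,k_2,\dots$ from $y$, put
\[
F_j(y):=\E f(\{k_1,\dots,k_j\}),\qquad d_j(k):=\E f(\{k,k_2,\dots,k_j\})-F_j(y).
\]
In each case we find fixed numbers $\omega_j\ge0$, with $\sum_j\omega_j\le L$, such that
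\begin{equation}\label{eq:linear}
\alpha f(I^*)-F_L(y)\le\sum_{j=1}^L\omega_j\langle y^*,d_j\rangle .
\end{equation}

In case (i), $F_L$ is a nonnegative combination of the concave functions $1-(1-y(H))^L$. It satisfies $F_L(y^*)\ge\alpha f(I^*)$. Its derivative at $y$ in the direction $y^*-y$ is $L\langle y^*,d_L\rangle$. So we take $\omega_L=L$ and all other $\omega_j=0$.

In case (ii), monotonicity and submodularity give
\[
\langle y^*,d_j\rangle\ge f(I^*)/L+(1-1/L)F_{j-1}(y)-F_j(y).
\]
With $\omega_j=(1-1/L)^{L-j}$, the weighted sum telescopes to~\eqref{eq:linear}.

\textbf{(2) The learner.} It starts from the uniform distribution $y_1$. In trial $t$ it draws a length $J\in[L]$ with probabilities $\nu_j$. It then draws $k_1,\dots,k_J$ independently from $y_t$ and seeds the resulting set. Let $n_k$ be the number of these draws equal to $k$. The update is
\[
\hat d_t(k):=\frac{\omega_J}{\nu_J}(1-Y_t)\Big(1-\frac{n_k}{Jy_t(k)}\Big),\qquad y_{t+1}(k)\propto y_t(k)\,e^{\gamma\hat d_t(k)} .
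\]
Given $\cH_{t-1}$ and $J=j$, the variable $n_k/(jy_t(k))$ has mean $1$. The mean of $Y_tn_k/(jy_t(k))$ is the average over $i\le j$ of $\E[Y_t\mid k_i=k]$. So the conditional mean of $\hat d_t(k)$ is within $2L\zeta$ of $\sum_j\omega_jd_j(k)$. Also $\langle y_t,\hat d_t\rangle=0$ and $\hat d_t\le\omega_J/\nu_J$. The binomial variance formula gives $\E\langle y_t,\hat d_t^{\,2}\rangle\le v$ for any $v\ge K\sum_{j:\omega_j>0}\omega_j^2/(j\nu_j)$.

Take $\gamma=\sqrt{\log K/(vT)}$. If $\gamma\hat d_t\le1$ always holds, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives the usual bound for exponential weights:
\[
\E\sum_t\langle y^*,\hat d_t\rangle\le\frac{\log K}\gamma+\gamma vT=2\sqrt{vT\log K}.
\]
By~\eqref{eq:linear}, the $\alpha$-regret is then at most $2\sqrt{vT\log K}+2L\zeta T+(1-\nu_L)T$.

\textbf{(3) Tuning.} In case (i), take $\nu_L=1$ and $v=KL$. Then $\gamma L\le1$, and the first bound follows.

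In case (ii), let $\chi=(KL\log K/T)^{1/3}\le1$. Take $\nu_j=\chi/(2\sqrt{jL})$ for $j<L$, and put the remaining mass on $L$. Since $\sum_{j\le L}j^{-1/2}\le2\sqrt L$, we have $\nu_L\ge\max(1-\chi,\chi/(2L))$, and we may take $v=4KL/\chi$. Then $\gamma\omega_j/\nu_j\le\sqrt{L\log K/(K\chi T)}\le1$. The regret is at most $5\chi T+2L\zeta T$, which is the second bound.
\end{proof}

\end{document}
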